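# Two Differently Weighted Channels Synchronize Almost All Linear Subsystems on Every Connected Graph of Large Minimum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the interaction weights of a networked relative coupling system (NRCS) can move its modes when the topology is prescribed. The $N$ subsystems are identical, linear and of order $n\ge3$. The coupling is static, and the weights may be negative and may differ in the two directions of an edge. If the channels are equally weighted and $n$ is large compared with their number, an open set of subsystems cannot be synchronized on any graph. We show that two differently weighted channels remove this obstruction. Under an explicit condition that almost all subsystems satisfy, the NRCS can be synchronized at any prescribed rate on every connected undirected graph of minimum degree at least $144(n+1)^3$. In fact, all but fewer than $N/(n+1)$ of the $n(N-1)$ transverse modes can be assigned almost arbitrarily, while the others are moved arbitrarily far to the left. With two channels, any such degree threshold must be at least of order $\sqrt n$. No bound on the size of the weights is obtained.

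## 1. Introduction

In a networked relative coupling system (NRCS), each subsystem is driven by weighted differences between its outputs and those of its neighbors. Zhang, Xia and Zhai (2021) studied the structural controllability of such networks with fixed high-order subsystems. They distinguished networks whose channels share one set of weights from networks whose channels are weighted differently. When the subsystem has no fixed modes, both lead to the same graph condition, input-reachability, and weights supported on trees already achieve controllability.

Their analysis separates the fixed modes from those that depend on the weights. It does not ask where the latter can be moved. This matters because the network synchronizes only if all modes transverse to the synchronous motion lie in the left half-plane. Is there again a condition on the subsystem, and a separate condition on the graph, which together allow the weights to put them there?

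For a single Laplacian, the network splits into copies of the subsystem closed by complex gains (Fax and Murray, 2004). Xia and Scardovi (2016) used this to study synchronization with a common static gain matrix. They showed that negative weights help, and that a network can synchronize although one subsystem has no stabilizing real gain. A stabilizing complex gain is still necessary. Other results assume neutral stability (Tuna, 2009, 2016) or use dynamic controllers (Scardovi and Sepulchre, 2009). For several Laplacians, del Genio et al. (2016) observed numerically that two layers can synchronize oscillators when neither does so alone. The generic pole placement theorems for static feedback (Wang, 1992, 1994) do not settle the question, because a plant made of identical subsystems with relative measurements is far from generic.

This paper gives the following answers.

- For subsystems of sufficiently high order, there is an open set on which equal weights fail on every graph. So do commuting Laplacians and acyclic designs (Section 4).
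- With two differently weighted channels, almost every subsystem of order $n\ge3$ can be synchronized at any rate on every connected undirected graph of minimum degree at least $144(n+1)^3$ (Section 5).
- The degree threshold has to grow with $n$ (Section 4).

The threshold does not depend on the size of the network. The graph may be irregular, have cut vertices, or have no short cycles. The subsystem may be unstable, nonminimum phase and not stabilizable by any static gain, real or complex. To our knowledge, no earlier result gives synchronization of generic subsystems of arbitrary order by static coupling on a prescribed graph of bounded degree. Section 6 contains two extensions and an example.

*Notations:* $\mathbb R[s]_{\le d}$ and $\mathbb C[s]_{\le d}$ are the spaces of polynomials of degree at most $d$. For a real polynomial $Q\ne0$, $\mathcal R(Q)$ is the space of proper real rational functions whose denominator divides $Q$. We write $\mathbb P^1=\mathbb C\cup\{\infty\}$. A property is *generic* if it holds outside a proper algebraic subset.

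## 2. Problem formulation

### 2.1. Motivating example

Let $n\ge5$ be odd, let $\ell_0,\dots,\ell_3$ be generic real polynomials of degree at most one, and put

$$
\chi=s^n+\ell_0,\quad \nu_{11}=s^{n-1}+\ell_1,\quad \nu_{22}=s^{n-1}+\ell_2,\quad \eta=\ell_3. \tag{1}
$$

Since $n-1$ is even, $\nu_{11}\nu_{22}-\chi\eta$ is a product $\nu_{12}\nu_{21}$ of two real polynomials of degree $n-1$. The transfer matrix $[\nu_{kl}]/\chi$ has determinant $\eta/\chi$, so its minimal realization has order $n$.

Closing the two channels with gains $\alpha$ and $\theta$ gives the characteristic polynomial $\chi+\alpha\nu_{11}+\theta\nu_{22}+\alpha\theta\eta$. It has no $s^2$ term, so its second derivative vanishes at the origin. By the Gauss–Lucas theorem it is never Hurwitz, even for complex gains. These subsystems therefore cannot be synchronized by any design that splits the network into individual closed loops.

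### 2.2. Problem statement

Let $\mathcal G$ be an undirected graph with $N\ge2$ vertices. Following Zhang et al. (2021), subsystem $i$ obeys

$$
\dot x_i=Ax_i+\sum_{k=1}^r b_k\sum_{j\ne i} l^{[k]}_{ij}\,c_k(x_j-x_i),\qquad x_i\in\mathbb R^n. \tag{2}
$$

Here $b_k$ and $c_k$ are the columns of $B$ and the rows of $C$. The weight $l^{[k]}_{ij}$ is zero unless $i$ and $j$ are adjacent. Otherwise it is an arbitrary real number, independent of $l^{[k]}_{ji}$. We say that $i$ *reads* $j$ on channel $k$ with this weight. If $L_k$ is the Laplacian of channel $k$, the lumped state matrix is

$$
A_{\rm sys}=I_N\otimes A-\sum_{k=1}^r L_k\otimes b_kc_k .
$$

**Definition 1.** The *transverse polynomial* is the characteristic polynomial of the map induced by $A_{\rm sys}$ on $\mathbb R^{nN}/(\mathbf 1\otimes\mathbb R^n)$. Its $n(N-1)$ zeros are the *transverse modes*. The NRCS *synchronizes at rate* $\sigma\ge0$ if they all have real part less than $-\sigma$. It *synchronizes* if this holds for $\sigma=0$.

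**Problem 1.** Find separate conditions on $(A,B,C)$ and on $\mathcal G$ under which, for every $\sigma$, some weights make (2) synchronize at rate $\sigma$.

**Remark 1.** The absence of fixed modes is not a sufficient condition on the subsystem. If $c_kb_k=0$ for all $k$, the transverse modes sum to $(N-1)\operatorname{tr}A$ for every graph and all weights.

## 3. Preliminaries

**Rooted trees.** We write $i\preceq j$ if $i$ is an ancestor of $j$, and count each vertex as its own ancestor. The *depth* of $j$ is the number of its ancestors. Its parent is $\operatorname{Par}(j)$.

**Rational functions.** The Bezoutian of two polynomials is the polynomial

$$
\operatorname{Bez}(P,R)(s,s')=\frac{P(s)R(s')-P(s')R(s)}{s-s'} .
$$

A rational function *separates* a finite set $Z\subset\mathbb P^1$ if it is injective on $Z$ and unramified at each point of $Z$. If $Z\subset\mathbb C$ and $\operatorname{Bez}(P,R)$ has no zero on $Z\times Z$, then $P/R$ separates $Z$. If $g$ is finite on $Z$ and separates it, then every Hermite interpolation problem on $Z$ is solved by a polynomial in $g$.

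The next fact is familiar from Kronecker's theory of pencils.

**Lemma 1.** Let $F_0,F_1:X\to X'$ be linear maps of finite-dimensional complex spaces. Suppose that $F_1$ and all $F_0+\alpha F_1$, $\alpha\in\mathbb C$, are onto. Then the kernels of $F_0+\alpha F_1$, for $\alpha$ in any infinite set, span $X$.

*Proof.* Let a functional $\ell$ vanish on infinitely many of these kernels. This is a determinantal condition on $\alpha$, so it holds for all $\alpha$. Hence $\ell=\phi_\alpha(F_0+\alpha F_1)$ for a unique $\phi_\alpha$, which is an entire function of $\alpha$. As $F_1$ is onto, $\phi_\alpha=O(1/\alpha)$ at infinity. Thus $\phi_\alpha=0$ and $\ell=0$. $\square$

We also use the conductor of a curve on a smooth surface (Serre, 1988, Ch. IV), in the following form.

**Lemma 2.** Let $\zeta$ and $\pi$ be rational functions of degrees $m,n\ge1$, such that $(\zeta,\pi):\mathbb P^1\to\mathbb P^1\times\mathbb P^1$ is birational onto its image $Y$. There is an effective divisor $\mathfrak c$ on $\mathbb P^1$, of degree $2(m-1)(n-1)$, with two properties.

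1. Its support is the preimage of the singular points of $Y$, and the map is an isomorphism elsewhere.
2. For any line bundle on $Y$, each section of its pull-back that vanishes on $\mathfrak c$ comes from a section on $Y$.

## 4. NRCSs with equally weighted channels or small degree

This section shows that the distinct weights and a growing degree are both needed. The first part is in the spirit of the obstruction to generic stabilizability found by Byrnes and Anderson (1984).

**Theorem 1.**

1. If $n\ge r(r^2+2)$, there is a nonempty open set of triples $(A,B,C)$ that are not synchronized, on any graph, by simultaneously triangularizable Laplacians. This includes equal Laplacians, commuting Laplacians, and weights supported on a common acyclic digraph. No coupling of the form $L\otimes BKC$ synchronizes these triples either.
2. If $D\ge1$ and $n\ge r(rD^2+2)$, there is a nonempty open set of triples that are not synchronized by any weights on the complete graph of degree $D$.

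*Proof.* Let $\mathcal K$ be a complex linear space of $rM\times rM$ matrices, of dimension $\rho$, and let $n\ge r(\rho+2)$. We show that, for an open set of triples,

$$
I_M\otimes A-(I_M\otimes B)K(I_M\otimes C) \tag{3}
$$

is not Hurwitz for any $K\in\mathcal K$. Statement 1 then follows with $M=1$ and $\rho=r^2$, because the transverse map is block triangular with diagonal blocks of this form. Statement 2 follows with $M=D$ and $\rho=rD^2$.

Put $\chi=\det(sI-A)$ and $G=C(sI-A)^{-1}B$. The characteristic polynomial of (3) is $\chi^M\Psi_K(G)$, where

$$
\Psi_K(X)=\det\big(I+K(I_M\otimes X)\big).
$$

The scalar multiples of the polynomials $\Psi_K$ lie in an algebraic cone $\mathcal P$ of dimension at most $\rho+1$.

Suppose that the spectral abscissa of (3) is unbounded below on $\mathcal K$. Normalize $\Psi_K$ along a minimizing sequence and pass to a limit $\Psi\in\mathcal P\setminus\{0\}$. Then $\chi^M\Psi(G)$ is a limit of polynomials whose zeros all tend to infinity. It is therefore a constant $c$, possibly zero. In particular, $\Psi$ is not constant.

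Fix distinct real numbers $s_1,\dots,s_{\rho+2}$. For generic $(A,B)$, the $r(\rho+2)$ columns of the matrices $(s_jI-A)^{-1}B$ are independent. To see this, take $A$ diagonal and give the columns of $B$ disjoint supports, which yields Cauchy matrices. The linear map $C\mapsto(G(s_j))_j$ is then onto. For fixed $(\Psi,c)$, the equations

$$
\Psi(G(s_j))=c/\chi(s_j)^M,\qquad j=1,\dots,\rho+2,
$$

confine $C$ to a set of codimension $\rho+2$. Up to scaling, the pairs $(\Psi,c)$ depend on at most $\rho+1$ parameters. So the abscissa is bounded below for almost every triple.

For each such triple, $(A+tI,B,C)$ admits no stabilizing $K$ when the integer $t$ is large. The triples without a stabilizing $K$ thus form a set of positive measure. This set is semialgebraic, so it has interior points. $\square$

## 5. NRCSs with two differently weighted channels

From now on $r\ge2$. Only channels 1 and 2 are used, and all other weights are zero. Put

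$$
\chi=\det(sI-A),\qquad \nu_{kl}=\chi\,c_k(sI-A)^{-1}b_l,\qquad \eta=\frac{\nu_{11}\nu_{22}-\nu_{12}\nu_{21}}{\chi}.
$$

These are polynomials, with $\deg\nu_{kl}\le n-1$ and $\deg\eta\le n-2$. Moreover,

$$
\chi_{\alpha,\theta}:=\det(sI-A+\alpha b_1c_1+\theta b_2c_2)=\chi+\alpha\nu_{11}+\theta\nu_{22}+\alpha\theta\eta .
$$

**Assumption 1.**

1. $c_1b_1\ne0$ and $c_2b_2\ne0$.
2. The polynomials $\chi,\nu_{11},\nu_{22},\eta$ are pairwise coprime.
3. For every $(s,s')\in\mathbb C^2$, neither of the following vanishes identically in $t$:
$$
\operatorname{Bez}(\chi+t\nu_{22},\,\nu_{11}+t\eta)(s,s'),\qquad \operatorname{Bez}(\chi+t\nu_{11},\,\nu_{22}+t\eta)(s,s').
$$

The last condition says that each channel can tell any two frequencies apart once the other channel is closed with a suitable gain.

**Theorem 2.** Let $n\ge3$ and let Assumption 1 hold. Let $\mathcal G$ be connected and undirected, with minimum degree at least $144(n+1)^3$. Then there is an integer $N_0$, with $0\le N_0<N/(n+1)$, that has the following property.

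For almost every real monic polynomial $p$ of degree $n(N-1)-N_0$ and every $\sigma\ge0$, there are real weights for which $p$ divides the transverse polynomial and the other $N_0$ transverse modes have real part less than $-\sigma$.

In particular, the NRCS can be synchronized at every rate.

The condition on the subsystem does not involve the graph, and the condition on the graph involves only the order $n$. We first check that the former is mild.

**Lemma 3.** For $n\ge3$, Assumption 1 holds for generic $(A,B,C)$.

*Proof.* Take any quadruple $(\chi,\nu_{11},\nu_{22},\eta)$ with $\chi$ monic of degree $n$, $\deg\nu_{kk}=n-1$ and $\deg\eta\le n-2$. Add a polynomial of degree at most one to each member, which gives eight parameters. Generic additions make the members pairwise coprime.

Fix $(s,s')$. The values of the four members at $s$, and their divided differences at $(s,s')$, are affine coordinates on the parameter space. In these coordinates each Bezoutian has the form $\det(X+tX')$, with arbitrary $2\times2$ matrices $X,X'$. It vanishes identically only if $X$ and $X'$ have a common left or right null vector, and such pairs form a set of dimension five. Letting $(s,s')$ vary gives dimension at most seven. So generic additions satisfy the third condition as well, and the assumption holds for generic quadruples.

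Over $\mathbb C$, factor $\nu_{11}\nu_{22}-\chi\eta=\nu_{12}\nu_{21}$ with both degrees at most $n-1$. When $\chi$ and $\nu_{11}$ are coprime, $\chi$ is the least common denominator of the minors of $[\nu_{kl}]/\chi$. Hence generic quadruples come from complex triples of order $n$. The exceptional triples therefore lie in a proper algebraic subset. $\square$

The proof of Theorem 2 has three ingredients.

- A spanning tree with many leaves splits the network into a small core and its leaves.
- Strong coupling on one channel makes the core share a single signal, through which every feedback loop between subsystems passes. The characteristic polynomial then becomes affine in suitable parameters.
- Each leaf can place its own $n$ modes and supply one further degree of freedom to any of its ancestors.

The strong coupling limit is the blended dynamics of Lee and Shim (2020). Making pole placement linear through a special feedback structure is also an old idea; see Leventides and Karcanias (1995).

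The tree is given by the next lemma. Its proof adapts the greedy growth of Kleitman and West (1991), and its conclusion is related to the large-star factors of Alon and Wormald (2010).

**Lemma 4.** A connected graph of minimum degree at least $144n(n+1)^2+4n$ has a spanning tree, with any prescribed root, whose set $\mathcal V_c$ of non-leaves (the *core*) satisfies the following.

1. Every leaf has at least $4n$ neighbors in $\mathcal V_c$.
2. Each core vertex can be given $n$ leaves among its descendants, with no leaf given twice.

*Proof.* Put $t=3n+3$ and $\tau=8nt$, so the minimum degree is at least $2\tau t+4n$. We grow a set $\mathcal V_c$. Call a vertex *needy* if it lies outside $\mathcal V_c$ and has fewer than $4n$ neighbors in it. Each step picks a vertex outside $\mathcal V_c$, its *hub*, and adds the vertices of a shortest path from $\mathcal V_c$ to the hub, in order. The first step adds only the root, as a hub of Phase 1.

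*Phase 1.* While some vertex outside $\mathcal V_c$ has more than $\tau$ needy neighbors, pick such a hub within distance three of $\mathcal V_c$. This is possible because all neighbors of a vertex at distance exactly three are needy. The *supporters* of the hub are its neighbors that were needy before the step and are still outside $\mathcal V_c$ after it. There are at least $\tau$ of them. A vertex supports at most $4n$ hubs in this phase, since it gains a neighbor in $\mathcal V_c$ each time.

*Phase 2.* Every vertex is now within distance two of $\mathcal V_c$. While a needy vertex exists, pick it as hub. Its supporters are all its neighbors that are outside $\mathcal V_c$ after the step. There are at least $2\tau t$ of them. All these hubs were needy at the end of Phase 1, so a vertex supports at most $\tau$ of them.

At the end no vertex is needy. Give each hub–supporter pair the weight $1/(8n)$ in Phase 1 and $1/(2\tau)$ in Phase 2. Each hub then has total weight at least $t$, and each supporter at most $1$. By Hall's theorem, we can select $t$ supporters for each hub, with no vertex selected twice.

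Make each selected supporter a child of its hub. Make every other non-root vertex of $\mathcal V_c$ a child of its predecessor on its path. Attach the remaining vertices to any neighbor in $\mathcal V_c$. Each parent enters $\mathcal V_c$ before its children do, so this is a spanning tree.

A vertex added in a step, other than the first one added, had no neighbor in $\mathcal V_c$ before that step. It supports no hub, so its parent is its predecessor. Hence each vertex of $\mathcal V_c$ is an ancestor of the hub of its step. The non-leaves are therefore exactly $\mathcal V_c$, and statement 1 holds.

Consider the set of all descendants of a core vertex. If it contains $q$ hubs, it contains at most $3q$ core vertices and at least $tq$ selected supporters. So it has at least $(t-3)q=3nq$ leaves, which is at least $n$ per core vertex. Handing out leaves from the bottom of the tree upward proves statement 2. $\square$

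**The weight pattern.** Choose a vertex $o$ such that $\mathcal G-o$ is connected. Apply Lemma 4 to $\mathcal G-o$, taking a neighbor of $o$ as root. Regard $o$ as the parent of the root, but do not count it as an ancestor. For each leaf $a$, fix a set $J_a$ of $4n$ core neighbors that includes $\operatorname{Par}(a)$. Put $\beta=c_2b_2$ and $N_0=|\mathcal V_c|-1$. By Lemma 4, $N_0<N/(n+1)$.

Only the following weights are used.

- On channel 1, each core vertex $i$ reads its parent with weight $\kappa_i\neq0$. Each leaf $a$ reads each $j\in J_a$ with weight $l_{aj}$.
- On channel 2, the two ends of each tree edge inside the core read each other with weight $\gamma/\beta$. Each leaf $a$ reads its parent with weight $\theta_a$, and the parent reads $a$ with weight $\lambda_a$.

The vertex $o$ reads nothing. So the transverse map is the state matrix $A_\gamma$ of the other vertices with $x_o=0$. It equals $A_0-\gamma L_0\otimes(b_2c_2/\beta)$, where $L_0$ is the unweighted Laplacian of the core tree, extended by zero.

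Since $b_2c_2/\beta$ is a projection of rank one, $L_0\otimes(b_2c_2/\beta)$ is diagonalizable. It has $N_0$ positive eigenvalues, and the others are zero. In a basis adapted to its kernel and range,

$$
A_\gamma=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}-\gamma H\end{bmatrix}, \tag{4}
$$

with $H$ positive and diagonal. To describe $A_{11}$, define

$$
\zeta=\frac{\nu_{22}}{\eta},\qquad d_i=\nu_{22}+\kappa_i\eta,\qquad T_j(z)=\prod_{i\preceq j}\frac{\kappa_i}{z+\kappa_i}.
$$

For a leaf $a$, let $I_a$ be the set of ancestors of members of $J_a$, and let $Q_a=\prod_{i\in I_a}d_i$. For $l\in\mathbb R^{J_a}$ with $\alpha=\sum_jl_j$, put

$$
f_a(l,\theta)=\frac{\chi\,(\nu_{22}+\alpha\eta)+\nu_{12}\nu_{21}\sum_{j\in J_a}l_jT_j(\zeta)}{\nu_{22}\,\chi_{\alpha,\theta}} . \tag{5}
$$

**Lemma 5.** We have $f_a(l,\theta)\in\mathcal R(Q_a\chi_{\alpha,\theta})$. Let $\alpha_a=\sum_jl_{aj}$ and $\Lambda=\prod_{i}d_i\prod_a\chi_{\alpha_a,\theta_a}$. Then

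$$
\det(sI-A_{11})=p_0+c\,\Lambda\sum_a\lambda_af_a(l_a,\theta_a). \tag{6}
$$

Here $c\ne0$ is independent of the weights. The polynomial $p_0$ is monic of degree $\deg\Lambda+1=n(N-1)-N_0$, and depends only on the $\kappa_i$, $\alpha_a$ and $\theta_a$.

*Proof.* Write $y_i=c_1x_i$ and $w_i=c_2x_i$, and let $u_i$ be the input of channel 1. The kernel consists of the states in which all core vertices have the same output $w_i=w$. As coordinates on it, take the classes of the core states modulo $b_2$, the leaf states, and the average $w$ of the core outputs. These functions vanish on the range, so their derivatives under $A_0$ give $A_{11}$.

Regard $w$ as an input. The other coordinates then form a cascade. The block of core vertex $i$ is the zero dynamics of channel 2 with channel 1 closed by $\kappa_i$, so its characteristic polynomial is $d_i/\beta$. The block of leaf $a$ has characteristic polynomial $\chi_{\alpha_a,\theta_a}$.

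At a core vertex, eliminating the second input gives $y_i=u_i/\zeta+(\nu_{12}/\nu_{22})w$. With $u_i=\kappa_i(y_{\operatorname{Par}(i)}-y_i)$ and $y_o=0$, induction along the tree gives

$$
y_i=\frac{\nu_{12}}{\nu_{22}}\big(1-T_i(\zeta)\big)w .
$$

At a leaf with parameters $(l,\theta)$,

$$
\chi_{\alpha,\theta}\,w_a=\nu_{21}\sum_jl_jy_j+\theta(\nu_{22}+\alpha\eta)w .
$$

Using $\nu_{11}\nu_{22}-\nu_{12}\nu_{21}=\chi\eta$, we obtain $w-w_a=f_a(l,\theta)w$. Thus $f_a$ is a transfer function of the cascade formed by $I_a$ and $a$, which proves the first claim.

The remaining equation, for $w$, is

$$
\frac1\beta\sum_{i\in\mathcal V_c}(\dot w-c_2Ax_i-c_2b_1u_i)+\sum_a\lambda_a(w-w_a)=0 .
$$

The transfer function from $w$ to the first sum depends only on the $\kappa_i$. The Schur complement formula now gives (6). $\square$

A change $l\mapsto l+l'$ with $\sum_jl'_j=0$ leaves $\chi_{\alpha,\theta}$ unchanged, and changes $f_a$ by a function $D_a(l')$ that is linear in $l'$. Given a real polynomial $\Theta\ne0$, call $(l,\theta)$ *admissible* if

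- (a) $\chi_{\alpha,\theta}$ is coprime to $\Theta Q_a$;
- (b) $f_a(l,\theta)\in\mathcal R(Q_a)$, that is, the leaf's own poles cancel;
- (c) the functions $D_a(l')$ and the space $\mathcal R(Q_a)$ together span $\mathcal R(Q_a\chi_{\alpha,\theta})$.

**Proposition 1.** Let $n\ge3$ and let Assumption 1 hold. For generic real $(\kappa_i)$, every leaf $a$ and every $\Theta\neq0$, the functions $f_a(l,\theta)$ with admissible $(l,\theta)$ span $\mathcal R(Q_a)$.

*Proof.* See the appendix. $\square$

A leaf has only $4n+1$ parameters in (5), whereas the dimension of $\mathcal R(Q_a)$ can be arbitrarily large. This is why the degree threshold is independent of $N$.

***Proof of Theorem 2.*** Fix distinct generic $\kappa_i$, so that the $d_i$ are pairwise coprime. The space $\mathcal R(\prod_id_i)$ has a basis consisting of $1$ and the functions $s^t/d_i$, $0\le t\le n-2$. By Lemma 4, we can hand these basis elements to distinct leaves so that $s^t/d_i$ goes to a descendant of $i$. The element held by leaf $a$ then lies in $\mathcal R(Q_a)$.

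Treat the leaves one at a time. Let $\Theta$ be the product of all $d_i$ and of the polynomials $\chi_{\alpha_a,\theta_a}$ already chosen. If the current leaf holds a basis element, Proposition 1 lets us exchange it for an admissible $f_a(l_a,\theta_a)$ while keeping a basis. Otherwise, choose any admissible pair.

At the end, the $f_a$ span $\mathcal R(\prod_id_i)$ and the factors of $\Lambda$ are pairwise coprime. By (c) and partial fractions, the linear map

$$
\omega=(\lambda_a,l'_a)_a\ \longmapsto\ \sum_a\big(\lambda_af_a(l_a,\theta_a)+D_a(l'_a)\big) \tag{7}
$$

is onto $\mathcal R(\Lambda)$. If all $\lambda_a\ne0$, its value is $\sum_a\lambda_af_a(l_a+l'_a/\lambda_a,\theta_a)$. We therefore give leaf $a$ the weights $l_a+l'_a/\lambda_a$. By (6), $\det(sI-A_{11})$ is then given by an affine map of $\omega$ onto the monic polynomials of degree $n(N-1)-N_0$.

The fiber of this map over $p$ lies in $\{\lambda_a=0\}$ only if $p$ belongs to a certain hyperplane. So, for every $p$ outside finitely many hyperplanes, there is a solution $\omega_0$ with all $\lambda_a\ne0$.

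Put $\varepsilon=1/\gamma$. By (4), $\varepsilon^{N_0}\det(sI-A_\gamma)$ is polynomial in $\varepsilon$ and analytic in $\omega$ near $\omega_0$. At $\varepsilon=0$, its remainder on division by $p$ is

$$
\det H\,\big(\det(sI-A_{11})-p\big).
$$

This vanishes at $\omega_0$ and has surjective derivative in $\omega$. By the implicit function theorem, for all small $\varepsilon>0$ there is an $\omega$ near $\omega_0$ for which $p$ divides $\det(sI-A_\gamma)$.

Finally, $\varepsilon A_\gamma\to\operatorname{diag}(0,-H)$ as $\varepsilon\to0$. Hence the real parts of the other $N_0$ eigenvalues tend to $-\infty$. To synchronize at rate $\sigma$, choose $p$ in the open set of polynomials whose zeros have real part less than $-\sigma$. $\square$

The proof gives a design procedure:

1. Build the tree of Lemma 4 and choose generic core weights $\kappa_i$.
2. Choose the leaf parameters one at a time by the exchange step.
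3. Solve the linear equations given by (6) and (7).
4. Take $\gamma$ large. If only the rate matters, no correction of the solution is needed.

The first layer of the resulting network is acyclic with in-degree at most $4n$. The second layer is supported on a tree.

**Remark 2.** The optimal degree threshold is not determined here. For $r=2$ and $n\ge8$, Theorem 1 shows that it exceeds $\lfloor\sqrt{n-4}/2\rfloor$, even for plain synchronization of almost all subsystems. The assignment statement of Theorem 2 needs at least $n(N-1)-N_0$ weights, and hence an average degree of order at least $n/r$.

## 6. Extensions and an example

The reference vertex can be prescribed.

**Corollary 1.** Under the hypotheses of Theorem 2, let $o$ be any vertex. For every $\sigma$, there are weights for which $o$ reads no neighbor and the NRCS synchronizes at rate $\sigma$.

*Proof.* Each component of $\mathcal G-o$ contains a neighbor of $o$ and satisfies the hypothesis of Lemma 4. Apply the construction to each component separately. $\square$

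Synchronization is also compatible with controllability. We use Theorem 3 of Zhang et al. (2021). Suppose that the rows $c_k$ are nonzero, that the subsystem has no fixed mode under diagonal feedback, and that every vertex is reachable from a driven vertex. That theorem states that the NRCS is then structurally controllable, and so controllable for almost all weights.

**Corollary 2.** Under the hypotheses of Theorem 2, let external inputs enter through $B$ at any nonempty set of vertices. For every $\sigma$, there are weights for which the NRCS is controllable and, with zero input, synchronizes at rate $\sigma$.

*Proof.* Consider the first two channels. The polynomials $\chi_{0,0}$ and $\chi_{1,0}$ are coprime, so there is no fixed mode, and almost all weights give controllability. The weights that give rate $\sigma$ form a nonempty open set by Theorem 2. $\square$

**Example 1.** Return to the subsystems (1). They arise by adding generic polynomials of degree at most one to $(s^n,s^{n-1},s^{n-1},0)$. By the proof of Lemma 3, they satisfy Assumption 1. Section 2.1 shows that simultaneously triangularizable Laplacians never synchronize them. With differently weighted channels, they can be synchronized at any rate on every connected graph of minimum degree at least $144(n+1)^3$. This includes regular graphs of that degree with arbitrarily large girth.

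## 7. Conclusions

For subsystems without fixed modes, equally and differently weighted channels give the same criterion for structural controllability. They behave very differently when the modes are to be placed. With equal weights, an open set of high-order subsystems cannot be synchronized on any topology. With two differently weighted channels, almost all subsystems of order $n\ge3$ can be synchronized at any rate on all connected undirected graphs whose minimum degree reaches a cubic function of $n$.

The result is an existence theorem. The design uses the whole graph, allows weights of both signs, and gives no bound on their size or on robustness. Assumption 1 also excludes subsystems with a single actuator, for which $\eta=0$. Directed topologies, nonnegative weights and the true order of the degree threshold remain open.

## Appendix: Proof of Proposition 1

Put $m=n-1$, the degree of $\zeta$. By Assumption 1, the polynomial $\nu_{12}\nu_{21}=\nu_{11}\nu_{22}-\chi\eta$ is nonzero and coprime to $\chi\nu_{22}$. Spans may be computed over $\mathbb C$, since real vectors span a real space exactly when they span its complexification.

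**Two auxiliary curves.** Write $\chi_{\alpha,\theta}=P_\theta+\alpha R_\theta$, where

$$
P_\theta=\chi+\theta\nu_{22},\qquad R_\theta=\nu_{11}+\theta\eta,\qquad \pi_\theta=-P_\theta/R_\theta .
$$

A given point is a zero of $R_\theta$ for at most one $\theta$. Since $\nu_{22}R_\theta-\eta P_\theta=\nu_{12}\nu_{21}$, the polynomials $P_\theta$ and $R_\theta$ are coprime for all but finitely many $\theta$. Then $\pi_\theta$ has degree $n$ and a simple pole at infinity. By Assumption 1, for any finite $Z\subset\mathbb C$, all but finitely many $\pi_\theta$ are finite on $Z$ and separate $Z\cup\{\infty\}$.

Choose such a real $\theta_1$ with $Z$ the zero set of $\eta$. Then $\pi_{\theta_1}$ separates the fiber $\zeta^{-1}(\infty)$. So $(\zeta,\pi_{\theta_1})$ is birational onto its image, and its conductor avoids this fiber. We may thus regard the conductor as a polynomial $\mathfrak c_1$ of degree $2(n-1)(n-2)$.

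Choose $\theta_2$ in the same way, after enlarging $Z$ by the fibers of $\zeta$ through the zeros of $\mathfrak c_1$. Its conductor $\mathfrak c_2$ avoids these fibers, so it is coprime to $\mathfrak c_1$.

Let $Y$ be either image curve, with coordinates $(z,\alpha)$. For $\alpha\in\mathbb P^1$, the fiber $Y_\alpha$ is a divisor of degree $n$ on the $z$-line. Each point $z$ lies in only finitely many $Y_\alpha$. The point $z=\infty$ has multiplicity at most one in each of them, because $\zeta^{-1}(\infty)$ is separated.

**The signals seen by a leaf.** Fix a leaf and drop its index. List $J=\{j_0,\dots,j_{4n-1}\}$ by nondecreasing depth. Let $h$ be the depth of $j_0$, and put

$$
q=|I|-h-1,\qquad \Pi(z)=\prod_{i\in I}(z+\kappa_i),\qquad \rho_t=\frac{T_{j_t}-T_{j_0}}{z}\quad(1\le t<4n).
$$

The set $I$ contains the $h$ ancestors of $j_0$ and the $4n-1$ other members of $J$, so $q\ge4n-2$. Since $T_j(0)=1$, each $\Pi\rho_t$ is a polynomial of degree at most $q$. Let $U\subset\mathbb C[z]_{\le q}$ be their span.

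**Lemma 6.** For generic $(\kappa_i)$, the restriction $U\to H^0(Y_\alpha,\mathcal O(q))$ is onto for every $\alpha\in\mathbb P^1$.

*Proof.* We work in the set of complex $(\kappa_i)_{i\in I}$ with the following two properties.

- (i) The $\kappa_i$ are distinct and nonzero, and no $Y_\alpha$ contains two of the points $\infty$ and $-\kappa_i$, $i\in I$.
- (ii) Some member of $U$ has degree $q$, and no $-\kappa_i$ is a common zero of $U$.

Property (i) is generic because each point shares a fiber with only finitely many others.

For (ii), the coefficient of $z^{-h-1}$ in $\rho_1$ is, up to sign, a monomial in the $\kappa_i$ or a difference of two distinct monomials. Next, given $i$, let $j$ be a deepest descendant of $i$ in $J$, and let $j'$ be another member of $J$. The function $T_j$ has a pole at $-\kappa_i$. Either $T_{j'}$ has no pole there, or $j\ne i$. In the second case the residue of $T_j$ depends on $\kappa_j$, while that of $T_{j'}$ does not. So $T_j-T_{j'}$ generically has this pole, and (ii) is generic.

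Suppose the restriction to $Y_\alpha$ is not onto. Let $W$ be the monic polynomial defining the finite part of $Y_\alpha$; its degree is $n$ or $n-1$. By (i), we can choose $i$ so that $\Pi/(z+\kappa_i)$ is invertible modulo $W$. Take a nonzero functional annihilating the image of $U$, and absorb this invertible factor into it. We obtain a functional $\phi$ on $\mathbb C[z]/(W)$ and a scalar $c$, not both zero, such that

$$
\phi\big((z+\kappa_i)\rho_t\big)+c\,[z^{-h-1}]\rho_t=0\qquad(1\le t<4n). \tag{8}
$$

Here $[z^{-h-1}]$ denotes a coefficient at infinity, and $c=0$ unless $\infty\in Y_\alpha$.

The functional $\phi((z+\kappa_i)\,\cdot\,)$ is nonzero. Otherwise there are two cases. Either $\phi=0$ and $c\ne0$. Or $W(-\kappa_i)=0$ and $\phi$ is a nonzero multiple of evaluation at $-\kappa_i$, in which case $c=0$ by (i). Both cases contradict (ii).

For each $i$, we now count the dimension of the constructible set of tuples $(\alpha,[\phi:c],\kappa)$ with all these properties. The pair $(\alpha,[\phi:c])$ depends on $n$ parameters. Fix it and fix $\kappa_i$. Then choose the other $\kappa$'s by nondecreasing depth, taking the members of $J$ in their listed order.

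For $j=j_t\ne i$ with $t\ge1$,

$$
\rho_t=\frac{T_{\operatorname{Par}(j)}-T_{j_0}}{z}-\frac{T_{\operatorname{Par}(j)}}{z+\kappa_j},
$$

and both $T_{\operatorname{Par}(j)}$ and $T_{j_0}$ are determined before $\kappa_j$ is chosen. Modulo $W$, the factor $(z+\kappa_i)T_{\operatorname{Par}(j)}$ is a unit, or a unit times $z+\kappa_i$. So equation $t$ of (8) has the form

$$
\phi'\!\left(\frac1{z+\kappa_j}\right)=\text{a polynomial in }\kappa_j,\qquad \phi'\ne0 .
$$

The left side has the expansion $\sum_{e\ge0}(-1)^e\phi'(z^e)\kappa_j^{-e-1}$. It is thus a nonzero strictly proper rational function of $\kappa_j$, and the equation has finitely many solutions.

This applies to at least $4n-2$ of the $\kappa_j$. The tuples therefore form a set of dimension at most $n+|I|-(4n-2)<|I|$, whose projection misses generic $\kappa$. $\square$

***Proof of Proposition 1.*** Take real $\kappa_i$ for which Lemma 6 holds for both curves and all leaves, and for which every $d_i$ is coprime to $\nu_{12}\nu_{21}\eta$. Put

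$$
E=\nu_{12}\nu_{21}\eta^h,\qquad \hat U=\{\eta^qu(\zeta):u\in U\}\subset\mathbb C[s]_{\le mq}.
$$

Since $\Pi(\zeta)=Q/\eta^{|I|}$, formula (5) shows that the functions $D(l')$ are exactly

$$
\frac{E\,\hat u}{\chi_{\alpha,\theta}\,Q},\qquad \hat u\in\hat U\text{ real}. \tag{9}
$$

Let $\mathcal S\subseteq\mathcal R(Q)$ be the span of the admissible $f(l,\theta)$.

*Step 1: admissible choices exist.* Call a real pair $(\alpha,\theta)$ *good* if $\chi_{\alpha,\theta}$ is coprime to $\Theta QE$ and $\hat U$ maps onto $\mathbb C[s]/(\chi_{\alpha,\theta})$. This is a Zariski-open condition.

If $\chi_{\alpha,\theta_k}$ is coprime to $\mathfrak c_k$, its zero scheme is isomorphic to $Y_\alpha$. By Lemma 6, $(\alpha,\theta_k)$ is therefore good for all but finitely many $\alpha$, for $k=1,2$.

For a good pair, (9) lets us give the polynomial $\chi_{\alpha,\theta}Qf$ any remainder modulo $\chi_{\alpha,\theta}$. So (c) holds, and some $l$ with sum $\alpha$ satisfies (b). Taking differences of such choices, we get

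$$
E\psi/Q\in\mathcal S\quad\text{whenever }(\alpha,\theta)\text{ is good and }\chi_{\alpha,\theta}\psi\in\hat U . \tag{10}
$$

*Step 2: $\mathcal S$ contains $E\psi/Q$ for every $\psi$ of degree at most $mq-n$.* Fix $k$ and its curve $Y$. By pull-back, regard

$$
X=H^0(Y,\mathcal O(q,-1))\subset\mathbb C[s]_{\le mq-n},\qquad \hat U\subset X'=H^0(Y,\mathcal O(q,0))\subset\mathbb C[s]_{\le mq}.
$$

The kernel of the restriction of $X'$ to $Y_\alpha$ is $(P_{\theta_k}+\alpha R_{\theta_k})X$, or $R_{\theta_k}X$ when $\alpha=\infty$. By Lemma 6, this kernel and $\hat U$ together span $X'$. So the pencil of multiplication maps $X\to X'/\hat U$ satisfies the hypothesis of Lemma 1.

By that lemma and (10), $E\psi/Q\in\mathcal S$ for all $\psi\in X$. By Lemma 2, $X$ contains all multiples of $\mathfrak c_k$ of degree at most $mq-n$. The two conductors are coprime, and

$$
mq-n\ge(n-1)(4n-2)-n\ge4(n-1)(n-2)=\deg\mathfrak c_1+\deg\mathfrak c_2 .
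$$

So their multiples span $\mathbb C[s]_{\le mq-n}$, as required.

*Step 3: the remaining interpolation conditions.* Put $e=\deg Q-\deg E-(mq-n)$. Since $\deg E\le2m+h(m-1)$, we have $e\ge h+1$.

Let $\mathcal B$ be the algebra of proper rational functions that are finite at the zeros of $E$, modulo those that are divisible by $E$ and are $O(s^{-e})$ at infinity. Step 2 says that $\mathcal S$ contains the kernel of $\mathcal R(Q)\to\mathcal B$. It remains to show that the image of $\mathcal S$ spans $\mathcal B$.

The part of (5) that contains $\sum_jl_jT_j$ has the form $EV/(\nu_{22}\chi_{\alpha,\theta}Q)$, where $V$ is a polynomial of degree at most $m(q+1)$. For a good pair, it is zero in $\mathcal B$. Hence an admissible $f$ has the class of

$$
\frac{\chi}{\nu_{22}}\cdot\frac{g_\alpha}{1+\theta g_\alpha},\qquad g_\alpha=\frac{\nu_{22}+\alpha\eta}{\chi+\alpha\nu_{11}} . \tag{11}
$$

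This class depends rationally on $(\alpha,\theta)$, and good pairs are Zariski dense. So a functional on $\mathcal B$ that annihilates the image of $\mathcal S$ annihilates (11) wherever that class is defined.

By Assumption 1, we can choose $\alpha$ so that $g_\alpha$ is finite and nonzero on the zeros of $E$ and separates them. It also has a simple zero at infinity. Thus the powers of $g_\alpha$ span $\mathcal B$, and $\chi g_\alpha/\nu_{22}$ is a unit of $\mathcal B$. The Taylor coefficients of (11) at $\theta=0$ are this unit times the powers of $-g_\alpha$, so the functional is zero. Therefore $\mathcal S=\mathcal R(Q)$. $\square$
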